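# On passive and reciprocal synthesis of nonlinear multiports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear behavior can be built from resistors, inductors, capacitors and transformers exactly when it is passive and reciprocal. We prove two nonlinear counterparts. First, fix a passive two-terminal resistor whose characteristic is Lipschitz and integrable, with nonzero integral. Scaled copies of it, together with linear inductors, capacitors and ideal transformers, approximate every continuous, causal and passive multiport operator, reciprocal or not. The approximation is uniform over a finite time interval and a compact set of inputs starting from zero, and it uses an arbitrarily small additional initial energy. Second, we characterize the strictly passive analytic input-affine multiports whose trajectories can all be reproduced exactly by a strictly passive reciprocal network, when a smooth resistive multiport is allowed. The conditions are an instantaneous symmetry and a family of small-signal reciprocity relations indexed by Lie brackets of the inputs. Neither result assumes controllability or observability.

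## 1 Introduction

We ask which behaviors can be produced by passive nonlinear networks that contain no gyrators. For linear networks the answer is known. Hughes (2019), solving a problem of Çamlıbel, Willems and Belur (2003), proved that a behavior is realized by resistors, inductors, capacitors and transformers (an RLCT network) if and only if it is passive and reciprocal. When the resistors are nonlinear, the network equations keep a symmetric structure: they are the gradient equations of Brayton and Moser (1964). It is much less clear what this structure implies at the ports.

Work on nonlinear reciprocity has mostly asked whether a given state space carries a gradient structure. A network designer, however, is free to add states. The lesson we take from Hughes (2019) is that unobservable states can be indispensable, and that admitting them leads to a complete answer. We admit them in the nonlinear problem and solve an approximate and an exact version of it.

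Section 2 fixes notation, and Section 3 reviews earlier work. Sections 4 and 5 treat approximate synthesis, and Sections 6 and 7 treat exact synthesis. Examples follow in Section 8, and four supplementary lemmas are in Appendix A.

The *approximate synthesis theorem* (Theorem 3) concerns RLCT networks in which every resistor has two terminals and is passive. On a finite time interval and a compact set of inputs starting from zero, it identifies the uniform limits of their responses as the continuous causal operators that satisfy the energy inequality. Reciprocity leaves no trace in the limit. One resistor characteristic suffices, provided that it is Lipschitz and integrable with nonzero integral. The networks start with an arbitrarily small surplus of energy.

The *exact synthesis theorem* (Theorem 7) shows that reciprocity does constrain exact realization, and determines the constraints for strictly passive analytic input-affine systems. Symmetry of the small-signal impedance at every operating point is not sufficient. Each Lie bracket of the input vector fields acts as a further port, and all of these ports must obey reciprocity relations. Here the resistive part is allowed to be a smooth multiport, and the realization starts from zero energy when the system starts from the origin.

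## 2 Notation and Preliminaries

Smooth means infinitely differentiable, inputs are piecewise continuous, and a *cutoff* is a smooth function with values in $[0,1]$. We write $\partial\psi$, $\nabla\psi$ and $\nabla^2\psi$ for the Jacobian, gradient and Hessian, $e_j$ for the standard basis vectors, and $\langle x\rangle:=\min(|x|^2,1)$. A vector field $X$ acts on functions by $X\psi:=\partial\psi\,X$, and $[X,Y]:=XY-YX$. A symmetric matrix function $G$ is identified with the form $\sum G_{ij}dx_idx_j$, so $|d\psi|^2$ corresponds to $\partial\psi^T\partial\psi$. Outside Sections 4 and 5, $\epsilon$ is a small positive constant that may change from line to line.

We consider systems with port currents $u\in\mathbb R^n$, port voltages $y\in\mathbb R^n$ and state $x\in\mathbb R^d$, $d\ge1$:
$$\dot x=F_u(x):=f(x)+g(x)u,\qquad y=h(x)+Du. \tag{2.1}$$
Here $f$, $g=[g_1\ \cdots\ g_n]$ and $h$ are smooth, and $D$ is constant.

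A *reciprocal network* is a system
$$\Sigma\dot w=\nabla_w\Phi(w,u),\qquad y=\nabla_u\Phi(w,u), \tag{2.2}$$
where $w=\operatorname{col}(p,q)$, $\Sigma=\operatorname{diag}(I,-I)$ and $\Phi$ is smooth. The entries of $p$ are the voltages of unit capacitors, and those of $q$ are the currents of unit inductors. They terminate a reciprocal resistive multiport with mixed potential $\Phi$. The stored energy is $\frac12|w|^2$, and the resistive multiport absorbs the power
$$\mathcal D\Phi:=u^T\nabla_u\Phi-w^T\Sigma\nabla_w\Phi .$$
Quadratic potentials give the signature symmetric realizations of the linear theory.

**Definition 1 (Strict passivity).** The system (2.1) is *strictly passive* if $f(0)=0$, $h(0)=0$, and there are $\epsilon>0$ and a smooth proper $S\ge0$ with $S(0)=0$ such that
$$u^T(h(x)+Du)-F_uS(x)\ge\epsilon(|u|^2+\langle x\rangle)\quad\text{for all }x,u. \tag{2.3}$$
The network (2.2) is *strictly passive* if $\nabla\Phi(0,0)=0$ and $\mathcal D\Phi\ge\epsilon(|u|^2+\langle w\rangle)$ for some $\epsilon>0$.

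Let $(A,B,C,D)$ be the linearization of a strictly passive system at the origin, and let $X=\nabla^2S(0)$. By (2.3), the form
$$\Pi_X(x,u):=u^T(Cx+Du)-x^TX(Ax+Bu) \tag{2.4}$$
is positive definite. Hence $X>0$ and $A$ is Hurwitz. Also, $S$ is positive away from the origin. The linearization of a strictly passive network is Hurwitz for the same reason.

**Definition 2 (Realization).** A network state $w$ *matches* a system state $x$ if, for every input, the two give the same output for as long as the solution of (2.1) exists. The network *realizes* the system if every $x$ is matched by some $w$, and $x=0$ is matched by $w=0$.

## 3 Reciprocal realizations of linear and nonlinear systems

Willems (1972) proved that a minimal passive linear system with a symmetric transfer function has a realization that is both passive and signature symmetric. Hughes (2019) removed minimality by adjoining unobservable copies of the uncontrollable modes.

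For nonlinear systems, Anderson and Moylan (1975) studied the extraction of reactances from a passive system, without requiring the remaining resistive multiport to be reciprocal. Gradient systems were studied by Brockett (1977) and Crouch (1981). Cortés, van der Schaft and Crouch (2005) characterized them in terms of a compatible affine connection on the given state space. They left open a characterization in terms of the input-output behavior of the original system. Van der Schaft (2024) relates passivity to reciprocity for systems equipped with a metric. In the present paper, no metric or connection is supplied.

Approximation of causal operators by finite-dimensional systems is classical (Sussmann, 1976; Boyd and Chua, 1985), but the approximants are not required to be networks of passive elements. It is also known that an external pump can break reciprocity (e.g., Estep et al., 2014). Theorem 3 uses no external source.

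Several of our tools are borrowed. The energy variable in Section 5 is an energy tank (Duindam and Stramigioli, 2004), and the rapidly rotating coordinates are due to Nash (1954). Step 1 of Lemma 10 is the local construction of Androulidakis and Skandalis (2009) for singular foliations. The map $X\mapsto GX^{-1}G$ in Lemma 11 comes from Willems (1972). Lemma A.2 is an indefinite version, with inputs, of results of Bárta, Chill and Fašangová (2012) and Brooks and Maas (2022).

## 4 Networks with two-terminal resistors

Fix a function $\gamma:\mathbb R\to\mathbb R$ such that
$$\gamma\text{ is Lipschitz and integrable},\qquad i\gamma(i)\ge0\text{ for all }i,\qquad \int_{\mathbb R}\gamma\ne0 . \tag{4.1}$$
An example is $\gamma(i)=ie^{-(i-1)^2}$. A *$\gamma$-resistor* is a two-terminal element with voltage $r\gamma(i)$ at current $i$, where $r>0$.

A *$\gamma$-network* is a system
$$z=\operatorname{col}(q,u),\qquad \dot p=Lz,\qquad \operatorname{col}(-\dot q,y)=L^Tp+\sum_{k=1}^K r_kv_k\,\gamma(v_k^Tz), \tag{4.2}$$
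with a real matrix $L$, real vectors $v_k$, and $r_k>0$. The capacitor currents $Lz$ and the resistor currents $v_k^Tz$ are linear in $z$, and the voltages obey the transposed relation. These are the equations of a bank of ideal transformers (see Anderson and Vongpanitlerd, 2006). Thus (4.2) is an RLCT network whose resistors are $\gamma$-resistors.

The equations are globally Lipschitz, so solutions exist and are unique. They satisfy
$$\tfrac{d}{dt}\tfrac12|w|^2=u^Ty-\sum_k r_k(v_k^Tz)\gamma(v_k^Tz)\le u^Ty. \tag{4.3}$$

We give $C([0,T],\mathbb R^n)$ the uniform norm. An operator $\mathcal H$ is *causal* if $(\mathcal Hu)(t)$ depends only on the restriction of $u$ to $[0,t]$.

**Theorem 3 (Approximate synthesis theorem).** *Let $\gamma$ satisfy (4.1), and let $E_0\ge0$. Let $\mathcal K\subset C([0,T],\mathbb R^n)$ be a compact set of inputs with $u(0)=0$, and let $\mathcal H:\mathcal K\to C([0,T],\mathbb R^n)$. The following are equivalent.*

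1. *$\mathcal H$ is continuous and causal, and $\int_0^tu^T\mathcal Hu\ge-E_0$ for all $u\in\mathcal K$ and $t\in[0,T]$.*
2. *For every $\epsilon>0$ there are a $\gamma$-network and an initial state, with stored energy at most $E_0+\epsilon$, whose response satisfies $\|y-\mathcal Hu\|\le\epsilon$ for all $u\in\mathcal K$.*

**Remark 4.** The initial state does not depend on the input. The operator may be lossless, time-varying or infinite-dimensional. The theorem gives no bound on the number of elements. It does not assert that the surplus energy can be zero or that $T$ can be infinite.

**Remark 5.** Some hypothesis on $\gamma$ beyond passivity is necessary. Suppose that
$$-(i-j)(\gamma(i)-\gamma(j))\le c\,(i\gamma(i)+j\gamma(j))\quad\text{for all }i,j.$$
This holds if $\gamma$ is monotone, or if it is Lipschitz with $i\gamma(i)/i^2$ bounded away from zero. Apply the energy balance to two trajectories of (4.2) from the same state, and to their difference. This gives
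$$\int(u_1-u_2)^T(y_1-y_2)\ge-c\Big(\int u_1^Ty_1+\int u_2^Ty_2+|w(0)|^2\Big).$$
Now take a passive resistor with voltage $1$ at current $1$ and voltage $0$ at currents above $2$. It violates the limiting inequality, with $w(0)=0$, for inputs that rise quickly to $1$ and to $c+3$.

## 5 Proof of the approximate synthesis theorem

**2 ⇒ 1.** Network responses are continuous and causal, and (4.3) bounds the energy that can be extracted. These properties pass to uniform limits.

**1 ⇒ 2.** We approximate $\mathcal H$ by a system of the form (2.1) and realize that system exactly with a lossless resistive multiport. We then approximate the multiport by $\gamma$-resistors.

**Step 1: a finite-dimensional model.** Let $\dot\tau=1$, $\dot\xi_0=u$ and $\dot\xi_j=\xi_{j-1}$ for $j\ge1$, all with zero initial values. Then $\xi_j(t)=\int_0^t(t-s)^ju(s)\,ds/j!$, so $t,\xi_2(t),\xi_3(t),\dots$ determine $u$ on $[0,t]$. By causality and compactness, $(\mathcal Hu)(t)$ is a continuous function of these quantities.

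By the Stone–Weierstrass theorem, there is a polynomial $h(\tau,\xi_2,\dots,\xi_k)$ such that, along all inputs in $\mathcal K$,
$$|h-\mathcal Hu|\le\epsilon/2,\qquad \int_0^tu^Th\ge-E_0-\epsilon/2 .$$
Add the states
$$\dot E=u^Th,\quad E(0)=E_0+\epsilon,\qquad \dot\zeta=u-\Omega\zeta,\quad\zeta(0)=0 .$$
Then $E\ge\epsilon/2$. Choose $\kappa>0$ with $\kappa^2>2(\sup|h|+1)^2/\epsilon$, the supremum being over these trajectories. Then choose $\Omega$ so large that $\kappa^2|\zeta|\le1$ and $\kappa^2|\zeta|^2\le\epsilon/4$ along them.

Use the coordinates $x=(\xi_0,\eta)$, where
$$\eta=(\tau,\xi_1,\dots,\xi_k,\;E-\xi_0^Th,\;\zeta-\xi_0).$$
The model has the form (2.1), with $D=0$ and $g_j=\partial/\partial\xi_{0,j}$. Neither $h$ nor $fh$ depends on $\xi_0$. Thus $g_ih_j=0$, and $\varphi_0:=\xi_0^Tfh$ satisfies $g_j\varphi_0=fh_j$. There are no equilibria, because $\dot\tau=1$. Lemma A.2 therefore gives a smooth symmetric $G$ with
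$$GF_u=\nabla\varphi_u,\qquad\varphi_u:=\varphi_0+u^Th,\qquad g^TGg=0. \tag{5.1}$$
Let $X_0$ be the compact set of states visited.

**Step 2: capacitor voltages and inductor currents.** We construct functions $p(x)$ and $q(x)$ near $X_0$, and a matrix $L$, such that
$$F_up=L\operatorname{col}(q,u),\qquad|dp|^2-|dq|^2=G,\qquad|p|^2+|q|^2=2E. \tag{5.2}$$
Put
$$p=\operatorname{col}(\kappa\zeta,\ \delta\cos\lambda\eta,\ \delta\sin\lambda\eta),$$
where the trigonometric functions act entrywise and $\delta^2\dim\eta=\epsilon/4$. Then
$$|dp|^2=\kappa^2|d\zeta|^2+\delta^2\lambda^2|d\eta|^2 .$$

The function $\varrho_0:=(2E-|p|^2)^{1/2}$ does not depend on $\lambda$, and $\varrho_0^2\ge\epsilon/2$ on $X_0$. On a vector $gv$, the form $|dp|^2-G-d\varrho_0^2$ takes the value
$$\kappa^2|v|^2-\big((h-\kappa^2\zeta)^Tv\big)^2/\varrho_0^2,$$
which is positive for $v\neq0$. These vectors make up the kernel of $d\eta$. By compactness, the form is positive definite on $X_0$ for large $\lambda$. Fix such a $\lambda$.

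Next let $q_1:=(fp)/\Lambda$ for a constant $\Lambda$. Then $F_up=\Lambda q_1+\operatorname{col}(\kappa u,0)$, which defines $L$. For large $\Lambda$, the function $\varrho:=(\varrho_0^2-|q_1|^2)^{1/2}$ is positive near $X_0$, and
$$Q:=\varrho^{-2}\big(|dp|^2-G-|dq_1|^2-d\varrho^2\big)$$
is positive definite there. If $\nu(x)$ is a unit vector with $|d\nu|^2=Q$, then $q=\operatorname{col}(q_1,\varrho\nu)$ satisfies (5.2).

To find $\nu$, let $\nu_1=\operatorname{col}\big((\frac12-\beta^2|x|^2)^{1/2},\beta x\big)$. Choose $\beta>0$ so small that $Q-|d\nu_1|^2$ is positive definite near $X_0$. Near $X_0$, this form agrees with a Riemannian metric on a large torus. Every compact smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space (Nash, 1956). Hence $Q-|d\nu_1|^2=|d\phi|^2$ near $X_0$, for some smooth $\phi$ with values in some $\mathbb R^J$. With $\rho=(2J)^{-1/2}$, take
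$$\nu=\operatorname{col}\big(\nu_1,\ \rho\cos(\phi/\rho),\ \rho\sin(\phi/\rho)\big).$$

**Step 3: a lossless resistive multiport.** Regard $z=\operatorname{col}(q(x),u)$ as a function of $(x,u)$, and define
$$\psi:=\varphi_u-p^TLz,\qquad k:=\operatorname{col}(-F_uq,h)-L^Tp .$$
By (5.1) and (5.2), the total differential of $\varphi_u$ is $(Lz)^Tdp-(F_uq)^Tdq+h^Tdu$. Therefore
$$d\psi=k^Tdz,\qquad k^Tz=u^Th-F_uE=0. \tag{5.3}$$

Let $z_0:=\varrho(\frac12-\beta^2|x|^2)^{1/2}$. This is a positive entry of $z$. Order the entries so that $z=z_0\operatorname{col}(1,\bar z)$ and $k=\operatorname{col}(k_0,\bar k)$. Then (5.3) gives $d\psi=z_0\bar k^Td\bar z$.

The map $(x,u)\mapsto\bar z$ has a smooth left inverse near its image. Indeed, $\bar z$ contains the block $\beta x(\frac12-\beta^2|x|^2)^{-1/2}$, which determines $x$, and the block $u/z_0$. By Lemma A.1, there is a smooth $\bar\Psi$ whose gradient along this map is $z_0\bar k$. The function $\Psi(z):=\bar\Psi(\bar z)$ is homogeneous of degree zero. Since $k^Tz=0$, its gradient along $z(x,u)$ is $k$.

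It follows that $p(x(t))$, $q(x(t))$ and $y=h(x(t))$ solve
$$\dot p=Lz,\qquad\operatorname{col}(-\dot q,y)=L^Tp+\nabla\Psi(z). \tag{5.4}$$
The initial state is the same for every input, and its energy is $E_0+\epsilon$.

**Step 4: two-terminal resistors.** Let $Z$ be a compact neighborhood of the values taken by $z$, contained in the domain of $\Psi$ and in $\{z_0>0\}$. We claim that $\nabla\Psi$ is a uniform limit on $Z$ of sums $\sum r_kv_k\gamma(v_k^Tz)$ with $r_k>0$. By rescaling $r_k$ and, if necessary, reversing the signs of the $v_k$, we may assume that $\int\gamma=1$.

We can approximate $\bar\Psi$ in $C^1$ by polynomials, and each polynomial is a linear combination of powers of linear forms. It is therefore enough to treat $\Psi=P(s)$, where $s=\ell^Tz/z_0$ and $P$ is a polynomial in one variable. Let $v_c$ be the vector with $v_c^Tz=\ell^Tz-cz_0=z_0(s-c)$. Then $\nabla\Psi=P'(s)v_s/z_0$.

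On the range of $s$, write $P'=P_+-P_-$, where $P_\pm\ge0$ are continuous and compactly supported. Consider
$$\sum_\pm\int P_\pm(c)\,\frac{\pm v_c}{\varsigma}\,\gamma\Big(\frac{\pm v_c^Tz}{\varsigma}\Big)\,dc,\qquad\varsigma>0 .$$
Substitute $c=s\mp\varsigma t/z_0$. Since $\gamma$ is integrable, this expression tends to $(P_+(s)-P_-(s))v_s/z_0$ uniformly on $Z$ as $\varsigma\to0$. For fixed $\varsigma$, its Riemann sums converge uniformly and have the required form. This proves the claim.

Replacing $\nabla\Psi$ in (5.4) by such a sum gives a $\gamma$-network. The equations (5.4) are Lipschitz near their trajectories. By Gronwall's inequality, a sufficiently accurate replacement keeps $z$ in $Z$ and changes $y$ by at most $\epsilon/2$, uniformly on $[0,T]\times\mathcal K$. ∎

## 6 Passive and bracket reciprocal systems

Let (2.1) be strictly passive. For each small constant input $\mu$ there is a unique equilibrium $\sigma(\mu)$ near the origin, and the matrix $A(\mu):=\partial F_\mu(\sigma(\mu))$ is Hurwitz.

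A *word* is either a letter $j\in\{1,\dots,n\}$ or a formal bracket $[\alpha,\beta]$ of two words. To each word we attach a vector field and a function, starting from the $g_j$:
$$g_{[\alpha,\beta]}:=[g_\alpha,g_\beta],\qquad\omega^\mu_j:=F_\mu h_j,\qquad\omega^\mu_{[\alpha,\beta]}:=g_\alpha\omega^\mu_\beta-g_\beta\omega^\mu_\alpha .$$
We also define the rational functions
$$Z^\mu_{\alpha\beta}(s):=\partial\omega_\alpha^\mu\,A(\mu)^{-1}(sI-A(\mu))^{-1}g_\beta,$$
where $\partial\omega^\mu_\alpha$ and $g_\beta$ are evaluated at $\sigma(\mu)$.

For a letter $i$ we have $\partial\omega_i^\mu=\partial h_i\,A(\mu)$ at $\sigma(\mu)$. Thus $D_{ij}+Z^\mu_{ij}$ is the ordinary small-signal impedance. A longer word corresponds to a direction in which rapidly oscillating inputs can move the state, and can be regarded as a further port.

**Definition 6 (Bracket reciprocity).** The system is *bracket reciprocal* if (a) below holds, and (b) and (c) hold for all words $\alpha,\beta$ and all $\mu$ in some neighborhood of zero.

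- (a) $D=D^T$, and $g_ih_j=g_jh_i$ on $\mathbb R^d$ for all $i,j$.
- (b) $\omega_\alpha^\mu(\sigma(\mu))=0$.
- (c) $Z^\mu_{\alpha\beta}=Z^\mu_{\beta\alpha}$.

**Theorem 7 (Exact synthesis theorem).** *Let (2.1) be strictly passive, with $f,g,h$ real analytic near the origin. The following are equivalent.*

1. *The system is bracket reciprocal.*
2. *The system is realized by a strictly passive reciprocal network.*

**Remark 8.** Condition (a) is the familiar symmetry of gradient systems (see Cortés et al., 2005). For a linear system, Definition 6 reduces to symmetry of the transfer function, and for $n=1$ it imposes nothing. For nonlinear multiports, the longer words give new restrictions (Example 13). The proof of 2 ⇒ 1 does not use analyticity.

**Remark 9.** The network reproduces the system on an invariant submanifold through the origin, for inputs of any size. It generally has other trajectories as well, and this cannot be avoided (Example 14). We do not claim that the submanifold attracts them under large inputs. In our construction, one internal state may also drift slowly under a sustained input outside a neighborhood of zero.

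## 7 Proof of the exact synthesis theorem

The implication 1 ⇒ 2 rests on two lemmas. The first appends unobservable states until a gradient structure exists. The second converts that structure into a passive network.

**Lemma 10.** *Let (2.1) be strictly passive, analytic near the origin and bracket reciprocal. Then states that do not affect $x$ or $y$ can be appended so that the enlarged system is strictly passive and satisfies the hypotheses of Lemma A.2. The new states exist for as long as $x$ does.*

**Proof. Step 1: finitely many words suffice.** The ring of analytic germs at the origin is Noetherian. Hence the module generated by the germs $(g_\alpha,\omega_\alpha^0)$ is generated by finitely many of them. Number these words $1,\dots,m$, with the $n$ letters first, and put
$$\mathsf g=[g_1\ \cdots\ g_m],\qquad\omega^\mu=\operatorname{col}(\omega^\mu_1,\dots,\omega^\mu_m).$$
The vector fields $\bar g_k=\operatorname{col}(g_k,\omega_k^0)$ on $\mathbb R^d\times\mathbb R$ then satisfy $[\bar g_k,\bar g_l]=\sum_rc^r_{kl}(x)\bar g_r$ near $x=0$.

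For small $\lambda\in\mathbb R^m$ and $\xi\in\mathbb R^d$, let $(x(\lambda,\xi),\psi(\lambda,\xi))$ be the image of $(\xi,0)$ under the time-one flow of $Y=\sum\lambda_k\bar g_k$. There is a smooth matrix $M(\lambda,\xi)$ with
$$\partial_\lambda x=\mathsf g(x)M,\qquad\partial_\lambda\psi=\omega^0(x)^TM,\qquad M(0,\xi)=I. \tag{7.1}$$
Indeed, the derivative $v(t)$ of the flow with respect to $\lambda_k$ solves $\dot v=\partial Y\,v+\bar g_k$, $v(0)=0$. The solution is $v=\sum_lm_l(t)\bar g_l$, where
$$\dot m_r+\sum_{i,l}\lambda_ic^r_{il}m_l=\delta_{rk},\qquad m_r(0)=0 .$$
Near the origin, $\xi$ is a smooth function of $(x,\lambda)$. By (a) and induction on words,
$$\omega^\mu_\alpha=\omega^0_\alpha+g_\alpha(\mu^Th). \tag{7.2}$$

**Step 2: a smooth family of symmetrizers.** At $\sigma(\mu)$, let $A=A(\mu)$, $\mathsf B=\mathsf g$ and $\mathsf C=\partial\omega^\mu A^{-1}$. The first $n$ rows of $\mathsf C$ form $C:=\partial h$. By (c), every matrix $\mathsf CA^k\mathsf B$ is symmetric. Define the Hurwitz polynomial
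$$\Big(s+\frac1{\det(-A)}\Big)\det(sI-A)=s^{d+1}+\sum_{i=1}^d\pi_i(\mu)s^i+1 .$$
Let $(A_c(\mu),B_c)$ be the controllable pair of the system
$$\dot\eta_i=\eta_{i+1}\ \ (0\le i<d),\qquad\dot\eta_d=v-\eta_0-\sum_{i=1}^d\pi_i(\mu)\eta_i,\qquad\eta_i\in\mathbb R^m .$$

Its controllability matrix is square and nonsingular. We can therefore define matrices $R$ and $O$, smooth in $\mu$, by
$$RA_c^kB_c=A^k\mathsf B,\qquad OA_c^kB_c=(A^T)^k\mathsf C^T\qquad(0\le k\le d).$$
The polynomial annihilates $A$, $A^T$ and $A_c$, so these relations hold for every $k$. Hence $RA_c=AR$ and $OA_c=A^TO$. Moreover $O^TR$ is symmetric, because $(A_c^iB_c)^TO^TR(A_c^jB_c)=\mathsf CA^{i+j}\mathsf B$. It follows that
$$G_\mu:=\begin{bmatrix}0&O\\O^T&-O^TR\end{bmatrix}\quad\text{and}\quad H_\mu:=G_\mu\begin{bmatrix}A&0\\0&A_c\end{bmatrix}$$
are symmetric, and that
$$G_\mu\operatorname{col}(\mathsf B,B_c)=\operatorname{col}(\mathsf C^T,0). \tag{7.3}$$

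**Step 3: the new states.** Let $\mathsf E$ consist of the first $n$ columns of $I_m$. Take $\eta=(\eta_0,\dots,\eta_d)$ as a state, and set $\lambda:=\eta_d$ and $\mu:=\mathsf E^T\eta_0$. We restrict $\lambda$ to a ball $|\lambda|<\delta$.

Choose $r$, and then $\delta$, so small that for $|x|<4r$ the functions of Step 1 are defined, $|\xi-x|<r$, and $\|M^{-1}-I\|\le\frac12$. Using a cutoff in $x$, choose a smooth $\mathsf K(x,\lambda)$ that equals $M^{-1}\mathsf E$ for $|x|\le3r$ and equals $\mathsf E$ for $|x|\ge4r$. We have $\|\mathsf K-\mathsf E\|\le\frac12$, and $\mathsf K-\mathsf E=O(|\lambda|)$ uniformly in $x$.

Let $P>0$ solve $PA_c(0)+A_c(0)^TP=-I$. Let $V(\eta)$ be the sum of $\eta^TP\eta$ and a smooth convex function of $\lambda$ that vanishes near zero and tends to infinity as $|\lambda|\to\delta$. Append the states $\eta$, $a\in\mathbb R$ and $\vartheta\in\mathbb R$, with dynamics
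$$\begin{aligned}\dot\eta&=\chi_1(\eta)\big(A_c(\mu)\eta-B_c(\mathsf K-\mathsf E)\mu\big)-(1-\chi_1(\eta))\nabla V+B_c\mathsf Ku,\\ \dot a&=u^Tfh-(1+|fh|^2)a,\\ \dot\vartheta&=\chi_2(x,\eta)-\tanh\vartheta .\end{aligned}$$
Here $\chi_1$ is a cutoff of small support that equals $1$ near the origin. The cutoff $\chi_2$ vanishes near the origin and equals $1$ outside a still smaller ball $\mathcal N$, on which $\chi_1=1$.

The expression multiplying $\chi_1$ is $A_c(0)\eta+O(|\eta|^2)$, and $|\nabla V|\ge\epsilon|\eta|$ by convexity. Thus, for some constant $c$,
$$\dot V\le c|u|^2-\epsilon|\eta|^2,\qquad\tfrac d{dt}a^2\le\tfrac12|u|^2-2a^2,\qquad\tfrac d{dt}\log\cosh\vartheta\le\tfrac12\chi_2^2-\tfrac12\tanh^2\vartheta .$$
So the new states cannot escape in finite time. Also $\chi_2^2\le c(\langle x\rangle+|\eta|^2)$. For $0<\epsilon_2\ll\epsilon_1\ll1$, the proper function
$$S+\epsilon_1(V+a^2)+\epsilon_2\log\cosh\vartheta$$
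therefore satisfies (2.3) for the enlarged system. We identify the enlarged state space with a Euclidean space by a diffeomorphism that is the identity near the origin.

Since $\tanh\vartheta<1$, every equilibrium has $(x,\eta)\in\mathcal N$. On $\mathcal N$,
$$\dot\eta=A_c(\mu)\eta+B_c\mathsf Eu+B_c(\mathsf K-\mathsf E)(u-\mu).$$
At an equilibrium we therefore have $\eta_1=\dots=\eta_d=0$, $u=\mu$, and
$$(x,\eta)=\mathsf e(\mu):=(\sigma(\mu),\mathsf E\mu,0,\dots,0).$$
The last term of $\dot\eta$ vanishes to second order there, and the coefficients $\pi_i(\mu)$ multiply variables that vanish. Hence the Jacobian is block lower triangular and nonsingular, with leading block $\operatorname{diag}(A,A_c)$.

**Step 4: the potential.** The input fields $\tilde g_1,\dots,\tilde g_n$ of the enlarged system are independent, because $\mathsf K$ has rank $n$. For $|x|<3r$, (7.1) shows that they annihilate $\iota:=(\xi,\eta_0,\dots,\eta_{d-1})$ and satisfy $\tilde g_j\psi=fh_j$. Also $\tilde g_ja=fh_j$ everywhere.

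Let $\chi(\xi)$ be a cutoff that equals $1$ near zero and vanishes for $|\xi|\ge r$. As a function of $(x,\lambda)$ it is supported in $|x|\le2r$, and we extend it by zero. For any smooth $J$, the function
$$\varphi_0:=\chi(\xi)\big(\psi+J(\iota)\big)+(1-\chi(\xi))\,a$$
satisfies $\tilde g_j\varphi_0=fh_j$ everywhere.

By (c), $\partial(h\circ\sigma)=-CA^{-1}\mathsf B\mathsf E$ is symmetric. So $h\circ\sigma=\nabla b$ near zero, for some function $b$. Identify $\iota$ with the point $(x,\eta)$ having $\lambda=0$ and $x=\xi$. Near zero, define
$$J(\iota):=b(\mu)-\mu^Th(\xi)+\tfrac12\nu^TH_\mu\nu,\qquad\nu:=(x,\eta)-\mathsf e(\mu),$$
and extend $J$ by a cutoff. Shrink $\mathcal N$ so that this formula holds and $\chi=1$ on $\mathcal N$.

Fix an equilibrium with input $\bar\mu$. We show that $\varphi_{\bar\mu}=\varphi_0+\bar\mu^Th$ has a critical point there, with Hessian $H_{\bar\mu}$ in the variables $(x,\eta)$. We work in the coordinates $(\lambda,\iota)$.

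By (7.1) and (7.2), $\partial_\lambda\varphi_{\bar\mu}=\omega^{\bar\mu}(x)^TM$. By (b), this vanishes at the equilibrium, and its differential there is $\mathsf CA\,dx$. The coordinate vectors $\partial_\lambda$ at this point are the columns of $\operatorname{col}(\mathsf B,B_c)$. By (7.3), pairing them with $H_{\bar\mu}$ also gives $\mathsf CA\,dx$.

It remains to consider the slice $\lambda=0$, on which $\psi=0$. Write $\Delta=\mu-\bar\mu$, and let $\nu_x$ be the $x$-component of $\nu$. Up to a constant and terms of third order,
$$\varphi_{\bar\mu}=-\tfrac12\Delta^TC\,\partial\sigma\,\Delta-\Delta^TC\nu_x+\tfrac12\nu^TH_{\bar\mu}\nu .$$
Differentiating the equilibrium equations gives $\operatorname{diag}(A,A_c)\,\partial\mathsf e=-\operatorname{col}(\mathsf B,B_c)\mathsf E$. Hence $H_{\bar\mu}\partial\mathsf e=-\operatorname{col}(C^T,0)$ by (7.3). The displayed expression is therefore
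$$\tfrac12(\partial\mathsf e\,\Delta+\nu)^TH_{\bar\mu}(\partial\mathsf e\,\Delta+\nu),$$
as required.

Finally, near the equilibrium $\varphi_{\bar\mu}$ does not depend on $a$ or $\vartheta$. Its full Hessian, multiplied by the inverse Jacobian, is thus $\operatorname{diag}(G_{\bar\mu},0)$. This matrix is symmetric. ∎

**Lemma 11.** *Let (2.1) be strictly passive, with $D=D^T$. Suppose that $GF_u=\nabla(\varphi_0+u^Th)$ for all $u$, where $\varphi_0$ is smooth and $G$ is smooth and symmetric. Then the system is realized by a strictly passive reciprocal network.*

**Proof. Step 1: adjusting the storage function.** Let $G_0=G(0)$ and $X=\nabla^2S(0)$. The hypothesis gives $G_0A=A^TG_0$ and $G_0B=C^T$. For $X_1=G_0X^{-1}G_0$, substitution in (2.4) then shows that
$$\Pi_{X_1}(x,u)=\Pi_X(X^{-1}G_0x,-u)\ge0 .$$
Also, $X+X_1\pm2G_0=(X\pm G_0)X^{-1}(X\pm G_0)\ge0$. Hence $Y:=\frac12(X+X_1)+\epsilon I$ satisfies $\Pi_Y>0$ and $Y\pm G_0>0$.

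For small $r>0$, choose a cutoff $\chi$ that equals $1$ near zero, is supported in $|x|\le r$, and satisfies $|x||\nabla\chi|\le r$. A slowly varying function of $\log|x|$ will do. Replace $S$ by $S+\frac12\chi\,x^T(Y-X)x$. On $|x|\le r$, the left side of (2.3) becomes
$$(1-\chi)\Pi_X+\chi\Pi_Y+O(r)(|x|^2+|x||u|).$$
So the new $S$ satisfies Definition 1, and its Hessian at the origin is $Y$.

Lemma A.3 now gives a map $\theta$ with
$$\partial\theta^T\Sigma\,\partial\theta=G,\qquad|\theta|^2=2S .$$
It has blocks $p_0=q_0=\psi_0(x)$, where $\psi_0$ is a diffeomorphism. A left inverse of $\theta$ is $\pi(w):=\psi_0^{-1}(\frac12(p_0+q_0))$. Normalize $\varphi_0(0)=0$, and put
$$\Theta=\operatorname{col}(\theta,u),\qquad\varphi=\varphi_0+u^Th+\tfrac12u^TDu,\qquad k=\operatorname{col}(\Sigma\,\partial\theta\,F_u,\ h+Du).$$
Then $d\varphi=k^Td\Theta$.

Say that $\Phi$ *fits at $x$* if $\Phi\circ\Theta=\varphi$ and $\nabla\Phi\circ\Theta=k$ at $(x,u)$ for all $u$. In that case $\mathcal D\Phi\circ\Theta$ equals the left side of (2.3). If $\Phi$ fits everywhere, then $\theta$ carries trajectories of (2.1) to trajectories of (2.2) with the same output. It remains to find such a $\Phi$ that is strictly passive.

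**Step 2: fitting near the origin.** Consider the linear map $\partial\Theta(0)v\mapsto\partial k(0)v$, defined on the range of $\partial\Theta(0)$. It is symmetric, because $\partial\Theta(0)^T\partial k(0)=\nabla^2\varphi(0)$. With $\mathsf J=\operatorname{diag}(-\Sigma,I)$, we also have
$$v^T\partial\Theta(0)^T\mathsf J\,\partial k(0)v=\Pi_Y(v)>0\qquad(v\neq0).$$
By Lemma A.4, this map extends to the Hessian of a quadratic form $\Phi_0$ for which $\mathcal D\Phi_0$ is positive definite.

Apply Lemma A.1 to $\varphi-\Phi_0\circ\Theta$ and $k-\nabla\Phi_0\circ\Theta$, using the left inverse $(\pi w,u)$. This gives a function $R$ such that $\Phi_0+R$ fits everywhere. The formula in that lemma shows that $R$ is affine in $u$ and vanishes at the origin together with its first two derivatives.

Let $\chi_3$ be a compactly supported cutoff that equals $1$ near zero, and put
$$\Phi_1:=\Phi_0+\chi_3(w/r)R .$$
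Then $\mathcal D(\Phi_1-\Phi_0)=O(r)(|w|^2+|w||u|)$. For small $r$, we obtain $\mathcal D\Phi_1\ge\epsilon(|w|^2+|u|^2)$ everywhere, and $\Phi_1$ fits at every sufficiently small $x$.

**Step 3: fitting away from the origin.** The function $\mathcal D(\Phi_0+R)$ is quadratic in $u$, with leading term $u^TDu$. For a fixed small $\epsilon_0>0$, the function
$$\rho(w):=\min_u\big(\mathcal D(\Phi_0+R)(w,u)-\epsilon_0|u|^2\big)$$
is therefore smooth. By (2.3), it satisfies $\rho(\theta(x))\ge\epsilon\langle x\rangle$. Put $\rho_+:=\rho\circ\theta\circ\pi$.

The open set $W=\{p_0^Tq_0>0\}$ is invariant under the flow $e^{t\Sigma}$. On it, $\tau(w):=\frac12\log(|p_0|/|q_0|)$ satisfies $\tau(e^{t\Sigma}w)=\tau(w)+t$. Define
$$\Phi_2:=\Phi_0+R+\int_{-\tau(w)}^0(\rho-\rho_+)(e^{t\Sigma}w)\,dt\qquad(w\in W).$$
At $w=\theta(x)$ with $x\ne0$, both $\tau$ and $\rho-\rho_+$ vanish. The integral and its gradient thus vanish there, so $\Phi_2$ fits at every $x\neq0$. Applying $\mathcal D$ to the integral gives $\rho_+-\rho$. Hence $\mathcal D\Phi_2\ge\epsilon_0|u|^2+\rho_+$.

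**Step 4: gluing.** Let $\chi_4$ be a cutoff depending only on $p_0^Tq_0$, which equals $0$ when $p_0^Tq_0\le\delta$ and equals $1$ when $p_0^Tq_0\ge2\delta$. Put
$$\Phi:=(1-\chi_4)\Phi_1+\chi_4\Phi_2 .$$
On the image of $\theta$ we have $p_0^Tq_0=|\psi_0(x)|^2$. Thus $\Phi$ fits everywhere if $\delta$ is small.

Since $\mathcal D\chi_4=0$, we have $\mathcal D\Phi=(1-\chi_4)\mathcal D\Phi_1+\chi_4\mathcal D\Phi_2$. Where $\chi_4>0$, we have $|\psi_0(\pi w)|^2\ge p_0^Tq_0\ge\delta$, so $\rho_+$ is bounded below by a positive constant. Hence $\mathcal D\Phi\ge\epsilon(|u|^2+\langle w\rangle)$. ∎

**PROOF OF THEOREM 7.**

**1 ⇒ 2.** Apply Lemma 10, then Lemma A.2, then Lemma 11. Start the appended states at zero.

**2 ⇒ 1.** Fix a small $\mu$, and define
$$\hat F_u=\Sigma\nabla_w\Phi(\cdot,u),\qquad\hat h_j=\Phi(\cdot,\mu+e_j)-\Phi(\cdot,\mu),\qquad\hat g_j=\hat F_{\mu+e_j}-\hat F_\mu=\Sigma\nabla\hat h_j .$$
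If $w$ matches $x$, then $\nabla_u\Phi(w,u)=h(x)+Du$ for all $u$. Hence $D=D^T$, and $\hat h_j(w)-h_j(x)$ is the same constant for all matching pairs.

Matching persists along trajectories. Apply piecewise constant inputs and differentiate with respect to their durations. This gives
$$\hat F_{u_1}\cdots\hat F_{u_k}\hat h_j(w)=F_{u_1}\cdots F_{u_k}h_j(x)\qquad(k\ge1). \tag{7.4}$$
Since $\hat g_i\hat h_j=\nabla\hat h_i^T\Sigma\nabla\hat h_j$ is symmetric in $i$ and $j$, condition (a) follows.

Both linearizations at the origin are Hurwitz. Under the input $\mu$, the solutions from the origin therefore converge to $\sigma(\mu)$ and to a network equilibrium $\bar w$. By continuity, (7.4) holds for this pair.

Form $\hat g_\alpha$ and $\hat\omega_\alpha$ from $\hat F_\mu$, $\hat g_j$ and $\hat h_j$ as in Section 6. Then $\hat\omega_j=\hat F_\mu\hat h_j=\hat g_j\Phi(\cdot,\mu)$. By induction, $\hat\omega_\alpha=\hat g_\alpha\Phi(\cdot,\mu)$ for every word. At $\bar w$ the gradient of $\Phi(\cdot,\mu)$ vanishes. Writing $H$ for its Hessian there, we find that
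$$\hat\omega_\alpha=0,\qquad\partial\hat\omega_\alpha\,(\partial\hat F_\mu)^k\hat g_\beta=\hat g_\alpha^TH(\Sigma H)^k\hat g_\beta .$$
The last expression is symmetric in $\alpha$ and $\beta$.

At an equilibrium, $\partial\omega^\mu_\alpha A^kg_\beta=(-1)^k(\operatorname{ad}_{F_\mu}^kg_\beta)\,\omega_\alpha^\mu$. This quantity and $\omega_\alpha^\mu$ are fixed linear combinations of the derivatives in (7.4), so they equal their network counterparts. This proves (b), and shows that $\partial\omega^\mu_\alpha A^kg_\beta$ is symmetric in $\alpha,\beta$ for $k\ge0$. The Cayley–Hamilton theorem extends the symmetry to $k=-1$, which proves (c). ∎

## 8 Examples

**Example 12.** The gyrator $y=\operatorname{col}(-u_2,u_1)$ is not reproduced exactly by any network (2.2), because $\partial y/\partial u$ is symmetric in such a network. It is, however, continuous, causal and lossless. By Theorem 3, it is a limit of $\gamma$-networks whose initial energies tend to zero, on any $[0,T]$ and $\mathcal K$ as in that theorem.

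**Example 13.** Consider the two-port
$$\dot x_1=-x_1-x_2+u_2,\qquad\dot x_2=x_1,\qquad\dot x_3=-x_3+1-\cos x_1,\qquad y=\operatorname{col}(u_1+x_3,\,u_2).$$
Since $|1-\cos x_1|\le|x_1|$,
$$u^Ty-\tfrac d{dt}\tfrac12|x|^2\ge u_1^2+x_3^2+x_1^2+u_2^2-|u_1x_3|-|x_3x_1|-|x_1u_2| .$$
The right side is positive definite in these four variables. It follows that $S=\frac12|x|^2+\epsilon x_1x_2$ satisfies (2.3).

The equilibria are $x=(0,\mu_2,0)$. At every one of them the small-signal impedance is the identity matrix, and condition (a) holds because $g_ih_j=0$. However,
$$\omega^\mu_{[2,1]}=\sin x_1,\qquad\omega^\mu_{[2,[2,1]]}=\cos x_1,$$
so (b) fails. No strictly passive reciprocal network realizes this system.

Now append $\dot x_4=-x_4+x_3$, and take $y_1=u_1+x_4$ instead. The same estimate, with one more variable, gives strict passivity. We have $\omega_1^\mu=x_3-x_4$, all other $\omega^\mu_\alpha$ vanish, and all $Z^\mu_{\alpha\beta}$ vanish. By Theorem 7, this system has an exact realization. Along the realized trajectories, $u_2$ influences $y_1$, while $u_1$ has no influence on $y_2$.

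**Example 14.** The system $\dot x=-x+u$, $y=2u+\sin x$ is strictly passive with $S=\frac12x^2$, and it is bracket reciprocal. We show that every realization has additional input-output trajectories.

Otherwise, $|\nabla_u\Phi-2u|\le1$ everywhere, so $\hat h=\Phi(\cdot,1)-\Phi(\cdot,0)$ is at most $2$. It attains this maximum at any state matching $x=\pi/2$. There $\hat g=\Sigma\nabla\hat h=0$, so $\hat g\hat g\hat h=0$. But $ggh=-1$ at $x=\pi/2$, which contradicts (7.4).

## 9 Conclusions

For finite time intervals and compact sets of inputs starting from zero, we have determined the uniform limits of the responses of RLCT networks with passive two-terminal resistors. They are the continuous causal operators that obey the energy inequality, and any one characteristic satisfying (4.1) suffices. For strictly passive analytic input-affine multiports, we have shown that exact realization by a strictly passive reciprocal network is equivalent to bracket reciprocity.

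We have not determined which systems can be realized exactly with two-terminal resistors. Nor have we settled whether time-invariant operators can be approximated from zero initial energy or for all time.

## A Supplementary lemmas

**Lemma A.1.** *Let $\Theta$ be a smooth map with a smooth left inverse $\pi$. Let $\psi$ and $k$ be smooth, with $d\psi=k^Td\Theta$. Then*
$$\Psi(z):=\psi(\pi z)+k(\pi z)^T\big(z-\Theta(\pi z)\big)$$
*satisfies $\Psi\circ\Theta=\psi$ and $\nabla\Psi\circ\Theta=k$.*

**Proof.** On the image of $\Theta$, we have $\partial\Psi=k^T+(\partial\psi-k^T\partial\Theta)\partial\pi=k^T$. ∎

**Lemma A.2.** *In (2.1), let $g$ have rank $n$ everywhere. Let $\varphi_0$ be smooth, put $\varphi_u=\varphi_0+u^Th$, and suppose that*
$$g_ih_j=g_jh_i,\qquad g_j\varphi_0=fh_j .$$
*Suppose also that, whenever $F_u(x)=0$, the matrix $A=\partial F_u(x)$ is nonsingular, $\nabla\varphi_u(x)=0$, and $\nabla^2\varphi_u(x)A^{-1}$ is symmetric. Then there is a smooth symmetric $G$ with $GF_u=\nabla\varphi_u$ for all $u$.*

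**Proof.** The equations are affine in $G$, so by a partition of unity it is enough to solve them locally. Choose a smooth $R$ such that $[g\ R]$ is nonsingular, and write $f=ga+Rv$. Put $\beta=\nabla\varphi_0-\partial h^Ta$ and $b=R^T\beta$. We need
$$Gg=\partial h^T,\qquad GRv=\beta .$$
The first equation prescribes $R^TGg$ and the symmetric block $g^TGg$. It implies that $g^TGRv=\partial h(f-ga)=g^T\beta$. It remains to find a smooth symmetric $K=R^TGR$ with $Kv=b$.

Where $v\ne0$, take
$$K=\frac{bv^T+vb^T}{|v|^2}-\frac{(v^Tb)\,vv^T}{|v|^4}.$$

A zero of $v$ is an equilibrium for the input $u=-a$, and $\beta=0$ there. Let $\bar G=\nabla^2\varphi_uA^{-1}$ at such a point. Differentiating $g_j\varphi_u=F_uh_j$ gives $\bar Gg=\partial h^T$. Moreover,
$$R\,\partial v=A-g\,\partial a,\qquad\partial\beta=\nabla^2\varphi_u-\partial h^T\partial a=\bar GR\,\partial v .$$
Thus $\partial v$ is surjective, and the entries of $v$ are part of a local coordinate system.

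By Taylor's formula, $b=K_0v+\sum_{i,j}v_iv_jb_{ij}$, with smooth vectors $b_{ij}$ and a smooth symmetric $K_0$ that equals $R^T\bar GR$ on $\{v=0\}$. Each remaining term is a smooth symmetric matrix applied to $v$, because for any vector $c$,
$$2v_iv_jc=\big(v_i(e_jc^T+ce_j^T)+v_j(e_ic^T+ce_i^T)-(c^Tv)(e_ie_j^T+e_je_i^T)\big)v .\qquad∎$$

**Lemma A.3.** *Let $S$ be smooth and proper on $\mathbb R^d$, with $S(0)=0$ and $S>0$ elsewhere. Let $G$ be smooth and symmetric, with $\nabla^2S(0)\pm G(0)>0$. Then there is a smooth map $\theta=\operatorname{col}(p,q)$ with*
$$|dp|^2-|dq|^2=G,\qquad|\theta|^2=2S .$$
*Moreover, $p$ and $q$ contain blocks $p_0$ and $q_0$ that are both equal to one diffeomorphism $\psi_0$ of $\mathbb R^d$.*

**Proof.** A list of functions $\phi_k$ with signs has *form* $\sum\pm d\phi_k^2$ and *energy* $\frac12\sum\phi_k^2$. Both are additive when lists are joined. We join three lists. By a linear change of coordinates, assume that $\nabla^2S(0)=I$ and $G(0)=\operatorname{diag}(c_i)$, where $|c_i|<1$.

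*Near the origin.* The functions $|c_i|^{1/2}x_i$, with the signs of the $c_i$, have form $G(0)$. For $G_1=G-G(0)$,
$$G_1=\sum_jd(G_1x)_j\,dx_j-\tfrac12\sum_{i,j}d(G_1)_{ij}\,d(x_ix_j).$$
This is a sum of products $da\,db$ with $a=O(|x|)$ and $b=O(|x|^2)$. Such a product is the form of the pair $\frac12(r^{1/2}a\pm r^{-1/2}b)$, taken with signs $\pm$. The energy of this pair is $O(r)|x|^2$ on $|x|\le r$.

Multiply all these functions by a cutoff that is supported in $|x|\le r$ and equals $1$ near zero. For small $r$, the resulting list has energy at most $cS$, for some $c<1$. Its form is $G-G_2$, where $G_2$ vanishes near the origin.

*Away from the origin.* Choose a smooth $\delta\ge0$ that vanishes near the origin, is positive on the support of $G_2$, and satisfies $\delta^2\le\epsilon S$. Let $\Xi(x)=\lambda(|x|^2)x$, with $\lambda$ smooth, positive and nondecreasing. Then $\partial\Xi\ge\lambda I$.

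Fix linear forms $\ell_k$ whose squares are a basis of the quadratic forms, and put $t_k=\ell_k(\Xi)$. Then $G_2=\sum_ka_k\,dt_k^2$, where $|a_k|\le\text{const}\cdot\|G_2\|/\lambda^2$. Take $\lambda$ so large that $|a_k|\le\delta^2$. The functions $r_k^\pm=\delta\pm a_k/(4\delta)$, with the quotient extended by zero, are smooth and satisfy $(r_k^+)^2-(r_k^-)^2=a_k$.

For any functions $\rho$ and $t$, the triple $(\rho\cos t,\rho\sin t,\rho)$ with signs $(+,+,-)$ has form $\rho^2dt^2$ and energy $\rho^2$. Use this triple for $(r_k^+,t_k)$, and use it with reversed signs for $(r_k^-,t_k)$. The resulting list has form $G_2$ and energy $O(\epsilon)S$.

*The remaining energy.* Let $T$ be $S$ minus the energy of the first two lists. Then $T\ge\epsilon S$, so $T$ is proper and has a nondegenerate minimum at the origin. Let $\psi_0$ be the inverse of a map $z\mapsto\lambda(|z|^2)z$, with $\lambda$ so large that $|\psi_0|^2\le T/2$.

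The function $T_1=T-|\psi_0|^2$ equals $|\psi_1|^2$ for some smooth vector function $\psi_1$. Indeed, near the origin $T_1=|Q(x)^{1/2}x|^2$ for a smooth $Q>0$. Elsewhere $T_1$ has a smooth square root, and the two representations can be joined using cutoffs whose squares sum to $1$.

Append $(\psi_0,\psi_1)$ once with positive signs and once with negative signs. This adds form zero and energy $T$. ∎

**Lemma A.4.** *Let $\mathsf J$ be diagonal with entries $\pm1$, and let $H$ be a linear map from a subspace $\mathcal V\subset\mathbb R^k$ to $\mathbb R^k$. Suppose that $v_1^THv_2=v_2^THv_1$ on $\mathcal V$, and that $v^T\mathsf JHv>0$ for nonzero $v\in\mathcal V$. Then $H$ extends to a symmetric matrix with $v^T\mathsf JHv>0$ for all nonzero $v\in\mathbb R^k$.*

**Proof.** Put $a=v+\mathsf JHv$ and $b=\mathsf Jv-Hv$. Then $|a|^2-|b|^2=4v^T\mathsf JHv$, and $a_1^Tb_2=a_2^Tb_1$. Thus $a\mapsto b$ is a symmetric map of norm less than $1$, defined on a subspace.

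By the theorem of Krein (1947), a symmetric map defined on a subspace has a symmetric extension to the whole space with the same norm. Let $T$ be such an extension. Then $(\mathsf J-T)(I+\mathsf JT)^{-1}$ extends $H$, and the same two identities show that it has the required properties. ∎
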